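# Tight Bounds for Equilibrium Design with Reward Machines: Weak Improvement in Concurrent Games, Strong Improvement in Turn-Based Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibrium design asks how a designer who cannot change the rules of a game can use payments to obtain better equilibria. Najib and Perelli model the payments by reward machines on concurrent mean-payoff games. They ask whether a machine can raise the designer's payoff by more than a threshold, in the best equilibrium (weak improvement) or in the worst (strong improvement). For approximate versions they state a $\Delta_2^P$ upper bound and NP- or coNP-hardness.

We work in their model of pure finite-state strategies that observe states, with explicit transition tables. We solve the weak problem exactly and show that it is $\Delta_3^P$-complete, already for three players. It is $\Delta_2^P$-complete on turn-based games, and for two players it reduces in polynomial time to zero-sum mean-payoff games. We treat the strong problem on turn-based games only. There, the exact problem is NP-complete if the budget exceeds the sum of the players' weight ranges. For arbitrary budgets, an approximate version that grants one extra unit of budget is in EXPTIME, and is PSPACE-complete with numbers in unary. Our lower bounds survive approximation. Hence the $\Delta_2^P$ bound holds for neither general problem unless the polynomial hierarchy collapses.

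## 1 Introduction

Multi-agent systems are often analysed as games on graphs, with Nash equilibria (NE) standing for the behaviours of rational agents. Mean-payoff objectives express quantitative preferences, such as long-run cost or throughput. When the equilibria of a system are poor, *equilibrium design* [10] tries to improve them by paying the agents.

Najib and Perelli [15] let the payments depend on the history, through a finite *reward machine* that spends at most a budget $\beta$ per step. The payments are deducted from the designer's own mean payoff. The *weak* and *strong improvement problems* ask whether some machine raises her payoff by more than $\Delta$ in the best and the worst equilibrium, respectively. Since optimal values need not be attained, [15] turns to $\varepsilon$-approximations. Its main theorems state that both approximate problems are in $\Delta_2^P=\mathrm P^{\mathrm{NP}}$, the strong one being NP-hard and the weak one coNP-hard.

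In this paper we obtain the classification below. Transition tables are explicit, and numbers are in binary unless stated otherwise. A game is *identifiable* if the next state reveals which player has deviated, as in every turn-based game. A budget is *ample* if it exceeds the sum of the players' weight ranges.

| Problem | Games | Complexity |
|---|---|---|
| Weak, exact | concurrent | $\Delta_3^P$-complete, already for three players |
| Weak, exact | identifiable, or turn-based | $\Delta_2^P$-complete |
| Weak, exact | two players, or identifiable with a fixed number of players | polynomial time with an oracle for zero-sum mean-payoff games |
| Strong, exact | turn-based, ample budget | NP-complete |
| Strong, up to $\varepsilon$ and one extra unit of budget | turn-based, any budget | in EXPTIME; PSPACE-complete with numbers in unary |

The first and last rows conflict with the upper bound of [15], unless the polynomial hierarchy collapses. Two steps of its argument explain this. First, it uses the NP procedure of Ummels and Wojtczak [18], which assumes that strategies observe actions, whereas the strategies of [15] read only states. Second, its procedure for the strong problem minimises over machines and equilibria together, whereas the problem maximises over machines. We therefore use the definitions of [15], but none of its theorems.

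**Related work.** Reward machines come from reinforcement learning [17], and equilibrium design with memoryless subsidies was introduced in [10]. Apart from [15], the closest work is on incentive equilibria [9]. It considers turn-based games with unbounded payments and memory. It proves that the optimistic threshold problem is NP-complete, and reduces it to zero-sum games for a fixed number of players. Our upper bounds for identifiable games adapt the linear programs of [9, 18] to budgets and finite memory. Paying players to punish a deviator also appears in [9], and promises that never fall due are the basis of $k$-implementation [14].

For unobserved actions we use the suspect game of [1]. In the more general setting of public signals, the upper bound of [2] for mean-payoff equilibria is $\mathrm{NP}^{\mathrm{NEXPTIME}}$. We also draw on multi-dimensional games [19], their Pareto curves [3], and hyperplane separation [4].

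The strong problem is related to non-cooperative rational synthesis [6] and to adversarial Stackelberg values [8], where the leader controls moves instead of payments. From [6] we borrow the idea of tracking which players have followed a recommended strategy. Reductions with one player per variable or literal follow [6, 18].

## 2 Preliminaries

**Games.** A game $\mathcal G$ has players $N=\{1,\dots,n\}$, a finite set $\mathrm{St}$ of states, and an initial state $s_{\rm in}$. At each state, each player has a finite non-empty set of legal actions. A table gives the successor $\mathrm{tr}(s,a)$ for every state $s$ and legal action profile $a$. Each player $i$ has a weight function $w_i:\mathrm{St}\to\mathbb Z$, and the designer has one, $w_g$. The extreme values of $w_j$ are $\mathrm{MinW}_j$ and $\mathrm{MaxW}_j$, and $\mathrm{span}_j$ is their difference. The game is *turn-based* if each state has an owner who alone chooses the successor.

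**Nash equilibrium.** A strategy is a deterministic finite-state machine that reads states and outputs legal actions. The outcome of a profile is thus a *lasso*, that is, an ultimately periodic path $\pi$. Its payoff $\mathrm{mp}_j(\pi)$ is the mean of $w_j$ over the period, and $\mathrm{mp}(\pi)=(\mathrm{mp}_i(\pi))_{i\in N}$. A profile is an NE if no player gains by changing her strategy alone. The supremum and infimum of the designer's payoff over all NE are $\mathrm{bestNE}(\mathcal G)$ and $\mathrm{worstNE}(\mathcal G)$. As in [15], both are $\mathrm{MinW}_g$ if there is no NE.

**Punishment values.** Consider the zero-sum game from $s$ in which, at each step, the players other than $i$ choose their actions and then $i$ chooses hers, aiming to maximise her mean payoff. Its value is $\mathrm{pun}_i(s)$. Both sides have positional strategies that are optimal from every state [7]. The values are rationals of polynomial size, and comparing one with a rational is in $\mathrm{NP}\cap\mathrm{coNP}$ [20]. The next lemma is standard (cf. [18]).

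**Lemma 1.** *In a turn-based game, the following are equivalent for a lasso $\pi$ from $s_{\rm in}$:*

1. *$\pi$ is the outcome of an NE;*
2. *$\mathrm{mp}_i(\pi)\ge\mathrm{pun}_i(s)$ for all $i$ and all $s$ on $\pi$;*
3. *$\mathrm{mp}_i(\pi)\ge\mathrm{pun}_i(s)$ for all $i$ and all $s$ on $\pi$ owned by $i$.*

*If $i$ follows an optimal positional strategy from some position on, her inequality holds at that position and all later ones. In particular, an NE exists.*

*Proof.* If (2) fails, player $i$ gains by switching to an optimal strategy at $s$. Clearly (2) implies (3). Given (3), let the players follow $\pi$ and punish the first one who leaves it. If $i$ leaves at $s$ for $t$, she gets at most $\mathrm{pun}_i(t)\le\mathrm{pun}_i(s)$. The claim on optimal strategies holds because payoffs ignore prefixes. For existence, apply it to all players at once. ∎

**Multi-weighted games.** These are played by Eve and Adam on a finite turn-based graph with rational weight vectors. Eve *wins* from a vertex if she has a finite-state strategy under which every lasso has non-negative mean in every coordinate.

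**Fact A** ([19, Section 3]). *Eve wins from $v$ if and only if, for every positional strategy of Adam, the remaining graph has a closed walk that is reachable from $v$ and has non-negative total weight in every coordinate. Deciding whether she wins is in coNP.*

**Linear constraints.** Call a set of rational vectors *simple* if it is a finite Boolean combination of linear inequalities, each of bit size polynomial in the input. The number of inequalities is unrestricted.

**Fact B** (see [16, Chapters 7 and 10]). *A projection of a polynomial-size system of strict and weak linear inequalities is simple. A non-empty simple set contains a point of polynomial size. The supremum on it of a linear function of polynomial size, if finite, is a rational of polynomial size.*

The first statement holds because the projection is defined by the extreme rays of the cone of multipliers that cancel the eliminated variables. The others follow by passing to disjunctive normal form, since the vertex complexity of a polyhedron is polynomial in its facet complexity.

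A *circulation* is a non-negative rational vector $\nu$ on the edges of a graph that sums to 1 and is conserved at every vertex. By Euler's theorem, the edge frequencies of closed walks are exactly the circulations with strongly connected support.

## 3 Reward Machines and Payoff Improvement

In this section we recall the problems of [15] and express them through two values.

**Definition 1 (Reward machine).** A *$\beta$-RM* $\mathcal M$ is a deterministic finite-state machine that reads the states of a play. At each step it outputs a vector $r\in\mathbb N^n$ with $\|r\|=\sum_i r_i\le\beta$, where $\beta\in\mathbb N$. In the product game $\mathcal G\dagger\mathcal M$, player $i$ receives $w_i(s)+r_i$ and the designer receives $w_g(s)-\|r\|$.

The state of $\mathcal M$ is a finite-state function of the history. We therefore identify the strategies and lassos of $\mathcal G\dagger\mathcal M$ with those of $\mathcal G$. Every rational $r\ge0$ with $\|r\|\le\beta$ is the average of a periodic sequence of legal outputs, so a machine can pay *at rate* $r$.

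**Definition 2 (Improvement problems).** With suprema over all $\beta$-RMs, let
$$\mathrm{Weak}_\beta=\sup_{\mathcal M}\mathrm{bestNE}(\mathcal G\dagger\mathcal M),\qquad \mathrm{Strong}_\beta=\sup_{\mathcal M}\mathrm{worstNE}(\mathcal G\dagger\mathcal M).$$
Given $\mathcal G$, $\beta$ and a rational $\Delta$, the *weak improvement problem* asks whether $\mathrm{Weak}_\beta-\mathrm{Weak}_0>\Delta$. The *strong improvement problem* asks whether $\mathrm{Strong}_\beta-\mathrm{Strong}_0>\Delta$.

As $\mathrm{Weak}_0=\mathrm{bestNE}(\mathcal G)$ and $\mathrm{Strong}_0=\mathrm{worstNE}(\mathcal G)$, these are the exact problems of [15, Definition 3]. A machine that leaves no NE scores at most $\mathrm{MinW}_g$, and the machine that pays nothing scores at least that. So $\mathrm{Weak}_\beta$ is the larger of $\mathrm{MinW}_g$ and the supremum of the designer's payoff over all machines and their equilibria.

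For the strong problem with arbitrary budgets we use the following relaxation.

**Definition 3 (Relaxed strong improvement).** Given also a rational $\varepsilon\in(0,1]$, answer "yes" if $\mathrm{Strong}_\beta-\mathrm{Strong}_0>\Delta+\varepsilon$, and "no" if $\mathrm{Strong}_{\beta+1}-\mathrm{Strong}_0\le\Delta$. In all other cases either answer is allowed.

## 4 Engineering Equilibria with Rewards

In this section we remove the quantification over machines, first for the best equilibrium and then for the worst.

### Sustaining one equilibrium

Following [1], let $\mathrm{Susp}(s,a,t)$ be the set of players $i$ who have a legal action $b$ with $\mathrm{tr}(s,(a_{-i},b))=t$. The game is *identifiable* if this set has at most one member whenever $t\ne\mathrm{tr}(s,a)$. This covers turn-based games, and games whose states record the last action profile.

For $S\subseteq N$, let $\mathrm{Pun}(t,S)$ be the set of $p\in\mathbb Q^n$ with the following property: there is a profile $\sigma$ from $t$ such that no $i\in S$ can get more than $p_i$ in $\mathcal G$ against $\sigma_{-i}$.

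**Definition 4.** An edge $(s,s')$ is *$p$-secure* if there is a legal $a$ with $\mathrm{tr}(s,a)=s'$ such that $p\in\mathrm{Pun}(t,\mathrm{Susp}(s,a,t))$ for all $t\neq s'$.

**Lemma 2.** *Let $\pi$ be a lasso from $s_{\rm in}$, let $r\ge0$ be rational with $\|r\|\le\beta$, and let $p=\mathrm{mp}(\pi)+r$. Some $\beta$-RM pays $r$ on average along $\pi$ and makes $\pi$ an NE outcome if and only if every edge of $\pi$ is $p$-secure.*

*Proof.* Take such a machine and such an NE. Suppose the NE plays $a$ after a prefix $h$ of $\pi$ ending in $s$, and let $t\ne\mathrm{tr}(s,a)$. Each $i\in\mathrm{Susp}(s,a,t)$ can produce the history $ht$ and continue as she likes. This gives her at most $p_i$ with rewards, and hence at most $p_i$ without them. So the continuation of the NE after $ht$ shows that $p\in\mathrm{Pun}(t,\mathrm{Susp}(s,a,t))$.

Conversely, let the machine pay at rate $r$ while the play follows $\pi$, and nothing afterwards. The players follow $\pi$ using the action profiles of Definition 4. At the first unexpected state $t$, they switch to the corresponding punishing profile. If a deviation by $i$ changes the play, then $i$ is a suspect, so she gets at most $p_i$. ∎

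**Lemma 3.** *Let $S=\mathrm{Susp}(s,a,t)$ with $t\ne\mathrm{tr}(s,a)$.*

1. *$\mathrm{Pun}(t,S)$ is simple, and membership in it is in coNP.*
2. *If $|S|\le1$ or $n=2$, then $\mathrm{Pun}(t,S)=\{p: p_i\ge\mathrm{pun}_i(t)\text{ for all }i\in S\}$.*

*Proof.* The case $S=\emptyset$ is trivial.

(1) Build a multi-weighted game on pairs $(v,S')$ with $v\in\mathrm{St}$ and $\emptyset\ne S'\subseteq S$. Eve picks a legal profile $a'$. Adam picks a state $v'$ such that $S''=S'\cap\mathrm{Susp}(v,a',v')$ is non-empty, and the play moves to $(v',S'')$. In coordinate $i$, both moves have weight $p_i-w_i(v)$ if $i\in S'$, and $0$ otherwise.

Finite-state strategies of Eve correspond to profiles $\sigma$. The lassos on which $i$ remains a suspect are those that $i$ can produce against $\sigma_{-i}$. Hence Eve wins from $(t,S)$ exactly when $p\in\mathrm{Pun}(t,S)$.

Every member of $S$ has at least two actions at $s$, so the transition table has at least $2^{|S|}$ rows. The game thus has polynomial size, and Fact A gives the coNP bound.

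Fact A also gives $\mathrm{Pun}(t,S)=\bigcap_\alpha\bigcup_F Q_F$. Here $\alpha$ ranges over Adam's positional strategies, and $F$ over the strongly connected edge sets reachable under $\alpha$. The suspect set is constant on $F$. The set $Q_F$ consists of the $p$ for which some circulation with support $F$ gives each of these suspects $i$ an average $w_i$ of at most $p_i$. Each $Q_F$ is simple by Fact B.

(2) Player $i$ can simulate the finite-state strategies of the others and reply optimally, which secures $\mathrm{pun}_i(t)$. Conversely, the others can hold her to this value. When $n=2$, each player can punish the other within the same profile. ∎

### Making an outcome unique

Call $\beta$ *ample* if $\beta>\sum_{i\in N}\mathrm{span}_i$.

**Lemma 4.** *If $\mathcal G$ is turn-based and $\beta$ is ample, then $\mathrm{Strong}_\beta=\mathrm{Weak}_\beta$.*

*Proof.* Only $\ge$ needs proof. Take $\pi$, $r$ and $p$ satisfying the condition of Lemma 2. We may assume $r_i\le\mathrm{span}_i$. Indeed, by Lemma 3(2), lowering $r_i$ to this value preserves security, and it benefits the designer. Fix a rational $\eta\in(0,1/n]$ and define a machine as follows.

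- While the play follows $\pi$, it pays each $i$ at rate $r_i+\eta$.
- If $j$ is the first player to leave $\pi$, it never pays $j$ again. Every other player is told to follow a fixed optimal positional punishment of $j$.
- From then on, it pays each $i\neq j$ at rate $\mathrm{span}_i+\eta$ until $i$ herself first disobeys, and nothing afterwards.

This is a $\beta$-RM, because $\beta\ge1+\sum_i\mathrm{span}_i$. After a departure, a player who always obeys gets more than $\mathrm{MaxW}_i$, whatever the others do. A player who disobeys gets at most $\mathrm{MaxW}_i$.

Suppose an NE outcome first leaves $\pi$ through a move of $j$ to $t$. Then all other players obey on this outcome, so $j$ gets at most $\mathrm{pun}_j(t)\le\min(p_j,\mathrm{MaxW}_j)$. But $j$ could follow $\pi$, and obey if somebody else leaves it. She would get either $p_j+\eta$ or more than $\mathrm{MaxW}_j$, a contradiction.

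An NE exists by Lemma 1, so $\pi$ is the unique NE outcome. The designer gets $\mathrm{mp}_g(\pi)-\|r\|-n\eta$, and $\eta$ is arbitrarily small. ∎

For instance, the budget in the robot example of [15] is ample. Its strong value is therefore exactly 1, the largest cycle mean of $w_g$.

### Promises under an arbitrary budget

Fix a turn-based $\mathcal G$, a budget $\beta$, a rational target $\theta$ and $\varepsilon\in(0,1]$. Put $B=\beta+1$, $L=\lceil(2n+1)/\varepsilon\rceil$ and $\delta=1/L$.

A *mode* is a pair $(z,A)$, where $A\subseteq N$ and each $z_i$ is a multiple of $\delta$ in $[\mathrm{MinW}_i,\mathrm{MaxW}_i+B]$. Intuitively, $z_i$ is the highest payoff promised to $i$ so far, and $A$ contains the players who have obeyed since their last promise. Let $z^0=(\mathrm{MinW}_i)_{i\in N}$. The *margin* of a step at state $s$ with payment $r$ is
$$\mu=\big(w_g(s)-\|r\|-\theta,\ \ z_1-w_1(s)-r_1,\ \dots,\ z_n-w_n(s)-r_n\big).$$

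Let the positive integer $R$ bound the absolute values of these entries for $\|r\|\le B$. Let $\Lambda$ be the set of probability vectors in $\mathbb Q^{n+1}$ whose entries are multiples of $1/(2(n+1)RL)$. Any probability vector $\lambda$ can be rounded into $\Lambda$ so that every $\lambda\cdot\mu$ changes by at most $\delta/2$.

**Construction 1.** Let $(z,A)$ be a mode, $\lambda\in\Lambda$, and $U$ a set of triples consisting of a state and a mode. The multi-weighted game $\Gamma(z,A,\lambda,U)$ is played as follows.

At state $s$, Eve recommends a successor and chooses a payment $r$, which is either zero or $B$ units to a single player. Adam chooses the actual successor $s'$. The step has weights
$$w_i(s)+r_i-z_i\ \ (i\in A),\qquad \lambda\cdot\mu-\delta/2,\qquad \beta+\varepsilon-\|r\|.$$
Let $A'=A$ if $s'$ was recommended, and otherwise let $A'$ be $A$ without the owner of $s$.

- If $(s',z,A')\in U$, the play *exits* to a sink with all weights $0$.
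- Otherwise, if $A'\ne A$, it goes to a sink with all weights $-1$.
- Otherwise it continues at $s'$.

Let $\mathrm{Win}$ be the least set $U$ closed under two monotone rules:

- **(a)** $(s,z,A)\in U$ if Eve wins $\Gamma(z,A,\lambda,U)$ from $s$ for some $\lambda\in\Lambda$;
- **(b)** $(s,z,A)\in U$ if $(s,z',A\cup\{i\})\in U$, where $z'$ is $z$ with coordinate $i$ strictly raised.

**Lemma 5.** *If $(s_{\rm in},z^0,\emptyset)\in\mathrm{Win}$, then some $(\beta+1)$-RM $\mathcal M$ has $\mathrm{worstNE}(\mathcal G\dagger\mathcal M)>\theta$ and spends at most $\beta+\varepsilon$ on average along every lasso.*

*Proof.* By induction on the stage at which $(s,z,A)$ enters $\mathrm{Win}$, we build a $B$-RM that meets the spending bound and satisfies the following in the product started at $s$:

- (i) the punishment value of each $i\in A$ at the initial state is at least $z_i$;
- (ii) every NE outcome that gives each $i\in N$ at least $z_i$ gives the designer at least $\theta+\delta/2$.

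The lemma is then (ii), since all payoff vectors are at least $z^0$.

For rule (b), use the machine of $(s,z',A\cup\{i\})$. Property (i) is inherited. By Lemma 1, every NE outcome gives $i$ at least $z'_i$, so (ii) is inherited too.

For rule (a), let the machine run Eve's winning strategy, reading Adam's moves from the states. The negative sink is never reached. On an exit, it switches to the machine of $(s',z,A')$. The last coordinate and induction give the spending bound.

For (i), let $i\in A$ follow the recommendations. A lasso without an exit gives her at least $z_i$. At an exit she belongs to $A'$, and induction applies.

For (ii), if the outcome exits, its suffix is an NE outcome for the next machine by Lemma 1, and induction applies. Otherwise its mean margin $\bar\mu$ satisfies $\lambda\cdot\bar\mu\ge\delta/2$. The players' coordinates of $\bar\mu$ are non-positive, so the designer's coordinate is at least $\delta/2$. ∎

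**Lemma 6.** *If some $\beta$-RM $\mathcal M$ has $\mathrm{worstNE}(\mathcal G\dagger\mathcal M)\ge\theta+\varepsilon$, then $(s_{\rm in},z^0,\emptyset)\in\mathrm{Win}$.*

*Proof.* Let $V_i$ be the punishment values in $\mathcal G\dagger\mathcal M$, and fix an optimal positional strategy there for each player. Eve tracks the product state $v$ and recommends its owner's optimal move. She also maintains the following data.

*Mode.* She starts from $(z^0,\emptyset)$ and removes from $A$ any player who disobeys. Then, at each new state $v$, including the first, she considers every $i$ with $V_i(v)>z_i-\delta$. She raises $z_i$ to the least multiple of $\delta$ that is at least $V_i(v)+\delta$, and puts $i$ in $A$. After this update,
$$V_i(v')\le z_i-\delta\quad\text{for all }i\text{ and all }v'\text{ visited so far.}\tag{1}$$

*Clock.* She counts steps modulo $L$. The amount due at a step is the output of $\mathcal M$, plus one unit for $i\in A$ when the clock shows $2i-1$ or $2i$. Since $L>2n$, at most $B$ units fall due per step.

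*Debts.* She adds the amounts due to a vector of debts. If some debt is at least $B$, she pays $B$ units of the first such debt. Otherwise she pays nothing. After each step the total debt is at most $nB$.

This gives a finite graph of reachable configurations. The vector $z$ never decreases, and a player enters $A$ only when $z$ grows. So the mode is constant on each strongly connected component. We show, from the bottom components upwards, that the triple $(s,z,A)$ of every configuration is in $\mathrm{Win}$. Rule (b) then gives the lemma.

Let $K$ be a component with mode $(z,A)$, and let Eve play $\Gamma(z,A,\lambda,\mathrm{Win})$ as above. If a move leaves $K$, induction and rule (b) give $(s',z,A')\in\mathrm{Win}$, so the play exits. Every move with $A'\ne A$ leaves $K$. It remains to choose $\lambda$ so that all closed walks in $K$ have non-negative weights.

Take such a walk, and a lasso $\pi$ from the initial configuration that repeats it. Let $p$ be the players' payoff vector on $\pi$ under $\mathcal M$. Along the walk, the clock and debts return to their starting values. Thus Eve pays on average what $\mathcal M$ pays, plus $2\delta$ to each member of $A$. She spends at most $\beta+2n\delta\le\beta+\varepsilon$, which settles the last coordinate.

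Let $i\in A$, and let $v^*$ be the state of $\pi$ at which $z_i$ was last raised. By (1), $V_i(v^*)$ exceeds all earlier values of $V_i$. From there on, $i$ plays optimally. Lemma 1 therefore gives
$$p_i\ge V_i(v)\quad\text{for all }v\text{ on }\pi.\tag{2}$$
In particular $p_i+2\delta\ge V_i(v^*)+2\delta>z_i$, which settles the coordinate of $i$.

Next we show that the mean margin of the walk has a coordinate of at least $\delta$. If $p_i<z_i-\delta$ for some $i\notin A$, it is the coordinate of $i$. Otherwise (1), (2) and Lemma 1 show that $\pi$ is an NE outcome of $\mathcal G\dagger\mathcal M$. The designer's coordinate is then at least $\varepsilon-2n\delta\ge\delta$.

As $K$ is strongly connected, the mean margins of its closed walks are dense in the convex hull of those of its simple cycles. So every point of this polytope has a coordinate of at least $\delta$. By the minimax theorem, a single probability vector $\lambda$ satisfies $\lambda\cdot\bar\mu\ge\delta$ on the whole polytope. Rounding $\lambda$ into $\Lambda$ leaves at least $\delta/2$, as required. If $K$ has no cycle, any $\lambda$ works. ∎

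## 5 Solving Improvement Problems

In this section we turn these characterisations into algorithms and prove the lower bounds.

### Weak improvement

**Theorem 7.** *$\mathrm{Weak}_\beta$ is a rational of polynomial size. It can be computed exactly, and weak improvement decided, in polynomial time with*

1. *a $\Sigma_2^P$ oracle, for all games;*
2. *an NP oracle, for identifiable games;*
3. *an oracle for zero-sum mean-payoff games, for two-player games and for identifiable games with a fixed number of players.*

*The same holds for computing $\mathrm{worstNE}(\mathcal G)$.*

*Proof.* For a circulation $\nu$ on $\mathcal G$, let $w_j(\nu)$ be the $\nu$-average of $w_j$, and let $w(\nu)=(w_i(\nu))_{i\in N}$. Call a rational pair $(\nu,r)$ a *certificate* if, for $p=w(\nu)+r$:

- $r\ge0$ and $\|r\|\le\beta$;
- the support of $\nu$ is strongly connected and consists of $p$-secure edges;
- a simple path of $p$-secure edges leads from $s_{\rm in}$ to this support.

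Its *value* is $w_g(\nu)-\|r\|$. By Lemma 2, the values of certificates are exactly the designer's payoffs over all $\beta$-RMs and their equilibria.

The set of certificates is simple, by Lemma 3. So by Fact B, $\mathrm{Weak}_\beta$ has polynomial size. Moreover, if a certificate of value above a rational $\theta$ exists, then one of polynomial size exists. It can be guessed and checked with an NP oracle, so "$\mathrm{Weak}_\beta>\theta$" is in $\Sigma_2^P$. For identifiable games the check needs only an $\mathrm{NP}\cap\mathrm{coNP}$ oracle, so the question is in NP.

Polynomially many steps of binary search leave an interval containing only one rational of the permitted size. Continued fractions recover it. This proves (1) and (2), whether or not the supremum is attained.

For (3), compute all punishment values. Enumerate the polynomially many vectors $z$ with $z_i\in\{\mathrm{MinW}_i\}\cup\{\mathrm{pun}_i(t):t\in\mathrm{St}\}$. By Lemma 3(2), $p$-security coincides with $z$-security for the largest such $z\le p$. So it suffices to treat each $z$ and each reachable strongly connected component $F$ of the graph of $z$-secure edges.

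Let $P_F$ be the polytope of pairs $(\nu,r)$ with $\nu$ a circulation on $F$, $r\ge0$, $\|r\|\le\beta$ and $w(\nu)+r\ge z$. We need the supremum of the value over its points with strongly connected support. As in [11], use linear programming to find the set $F'$ of edges that are positive somewhere on $P_F$.

If $F'=F$, the points of full support are dense in $P_F$, and we maximise over $P_F$. Otherwise we recurse on the strongly connected components of $F'$, if any. These are disjoint proper subsets of $F$, so the number of calls is polynomial.

For $\mathrm{worstNE}(\mathcal G)$, take $\beta=0$ and minimise, returning $\mathrm{MinW}_g$ if there is no certificate. ∎

For the lower bounds, we read an assignment to $x_1,\dots,x_m$ as an $m$-bit number $X$, with $x_1$ most significant. We write $o(X)$ for its last bit.

**Theorem 8.** *Weak improvement is $\Delta_3^P$-complete. It is hard already for three players and $\beta=1$.*

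*Proof.* Membership is Theorem 7. Let $\psi(X,Y)$ be a formula, with $Y=(y_1,\dots,y_k)$, and call $X$ *good* if $\psi(X,Y)$ holds for all $Y$. Deciding whether the largest good $X$ is odd is $\Delta_3^P$-complete [13]. With extra universal variables, we may assume that $\psi$ is in disjunctive normal form with non-empty terms. By adding a term, we may assume that $0$ is good.

We build a game in which the equilibrium payoffs of players 1 and 2 encode $X$, and in which both can be punished at once only if $X$ is good.

*Simulating Eve and Adam.* Player 3 has weight $0$ everywhere and chooses the successor at *Eve states*. At an *Adam state* with $d$ successors, players 1 and 2 each name a residue modulo $d$, and the sum selects the successor. Either of them can force any successor against any strategy of the other. Hence membership in $\mathrm{Pun}(t,\{1,2\})$ means that Eve wins from $t$ with the weights $p-(w_1,w_2)$, where $p=(p_1,p_2)$. We then say that $p$ *passes* $t$. Throughout, assume $p_1+p_2\le1$.

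A *test* is an acyclic graph whose paths either return to its root, completing a *round*, or leave for an earlier test. We specify the total $(w_1,w_2)$-weight of each round. To turn these totals into means, subdivide edges so that all rounds of a test have the same length, and multiply its weights by that length.

*Reading bits.* For a word $u\in\{0,1\}^j$ with $1\le j\le m$, let $\underline u$ and $\overline u$ be the least and greatest $m$-bit numbers with prefix $u$. Put
$$c(u)=(2\underline u,\,-2\overline u)\ \text{ if }j<m,\qquad c(X)=(2X+o(X),\,-2X)\ \text{ if }j=m.$$
Say that $p$ *matches* $u$ if $p\ge c(u)$. It then matches all non-empty prefixes of $u$. It matches at most one word of each length, since two would give $p_1+p_2\ge2$.

Define tests $T_{j,b}$ for $1\le j\le m$ and $b\in\{0,1\}$. In a round, Eve declares bits $u_1,\dots,u_{j-1}$ in turn. After the declaration of $u_l$, Adam may leave for $T_{l,u_l}$. The round has weight $c(u_1\cdots u_{j-1}b)$. This weight is an affine function of the declared bits, so the test has polynomial size.

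**Claim 1.** *$p$ passes $T_{j,b}$ if and only if it matches a word of length $j$ that ends in $b$.*

We use induction on $j$. If $p$ matches such a word, Eve declares its first $j-1$ bits in every round. Each round has weight at most $p$, and each exit leads to a test that is passed.

Conversely, a winning strategy declares $u_l$ only if $T_{l,u_l}$ is passed. So $p$ matches a word of length $l$ ending in $u_l$, for each $l<j$. By uniqueness, Eve declares the same bits in every round. If Adam never leaves, the mean weight is $c(u_1\cdots u_{j-1}b)$, which must be at most $p$. This proves the claim.

*Ranging over $Y$.* We use an iterated tent map. Introduce states $g_l^+$ and $g_l^-$ for $1\le l\le k$.

- $g_1^\pm$ has weight $\pm2^{k+1}(-1,1)$ and ends the round.
- $g_{l+1}^+$ is an Adam state of weight $-2^{k+1-l}(1,1)$.
- $g_{l+1}^-$ is an Eve state of weight $2^{k+1-l}(1,1)$.
- Both $g_{l+1}^+$ and $g_{l+1}^-$ have the successors $g_l^+$ and $g_l^-$.

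For $\lambda\in[0,1]$, the *$\lambda$-cost* of a vector $(a_1,a_2)$ is $(1-\lambda)a_1+\lambda a_2$. Define
$$f_1=2^{k+1}(2\lambda-1),\qquad f_{l+1}=|f_l|-2^{k+1-l}.$$
If Eve minimises and Adam maximises the $\lambda$-cost of the rest of the round, then $g_l^\pm$ has value $\pm f_l$, by induction on $l$.

Let $Y_\lambda$ make $y_l$ true exactly when $f_l\ge0$. Every assignment $Y$ equals $Y_\lambda$ for some $\lambda$ with all $|f_l|\ge2$. To see this, let $e_l=1$ if $y_l$ is true and $e_l=-1$ otherwise. Set $f_k=2e_k$ and $f_l=e_l(f_{l+1}+2^{k+1-l})$. Backward induction gives $2\le e_lf_l\le2^{k+2-l}-2$. So these numbers satisfy the recurrence, and $f_1$ comes from some $\lambda\in[0,1]$.

*The main test $T$.* In a round, Eve declares all $m$ bits of a number $X$, with exits as before. This part has weight $(2X,-2X)$. She then picks a term of $\psi$, and Adam picks one of its literals. A literal asserting $x_j=b$ leaves for $T_{j,b}$. The literal $y_l$ continues the round at $g_l^-$, and $\neg y_l$ continues it at $g_l^+$.

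**Claim 2.** *$p$ passes $T$ if and only if it matches a good $X$.*

Suppose $p$ passes $T$. By Claim 1, $p$ matches a unique $X$, and Eve's winning strategy always declares it. The vector $p-(2X,-2X)$ is non-negative with sum at most 1, so its $\lambda$-cost is at most 1 for every $\lambda$.

Assume $\psi(X,Y)$ is false, and choose $\lambda$ with $Y_\lambda=Y$ and all $|f_l|\ge2$. Let Adam ignore the exits after declarations, pick a false literal in every term, and maximise the $\lambda$-cost. A false $x$-literal leads to a test that is not passed, so Eve's strategy must avoid this case. A false $y$-literal adds a cost of at least 2. Every round then costs more than $p$, so the resulting lasso is losing for Eve. This contradiction shows that $X$ is good.

Conversely, suppose $p$ matches a good $X$. We use Fact A, so fix a positional strategy of Adam. Consider the compatible plays in which Eve declares $X$ and picks only terms whose $x$-literals are true. If one of them leaves $T$, it enters a test that is passed. Fact A then provides the required closed walk.

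Otherwise, let $H$ be the finite set of weights that these rounds collect in the states $g_l^\pm$. For each $\lambda$, Eve can pick a term that is true under $(X,Y_\lambda)$ and then minimise. So $H$ contains a vector of $\lambda$-cost at most $0$. By the minimax theorem, some rational convex combination of $H$ is at most $(0,0)$. Concatenating rounds in these proportions gives a closed walk of mean at most $(2X,-2X)\le p$. This proves the claim.

*The game.* The initial state is an Adam state with successors $T$ and $\mathit{lo}$. The states $\mathit{lo}$ and $\mathit{hi}$ are Eve states, and each has both of them as successors. The weights $(w_1,w_2,w_g)$ are $2^{m+1}(1,-1,1)$ at $\mathit{hi}$, and zero at $\mathit{lo}$ and $s_{\rm in}$. In the tests, $w_g=0$. The construction takes polynomial time.

Lassos through $T$ give the designer at most $0$. Lassos through $\mathit{lo}$ have means $(\xi,-\xi,\xi)$, where $\xi$ can be any rational in $[0,2^{m+1}]$. All their edges after the first are secure, since only player 3 can leave them.

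Let $\beta\le1$. Then $p=(\xi+r_1,-\xi+r_2)$ has sum at most 1. By Lemma 2 and Claim 2, such a lasso can be sustained with payments $r$ exactly when some good $X$ satisfies
$$\xi+r_1\ge2X+o(X)\quad\text{and}\quad\xi-r_2\le2X.$$
These inequalities force $\|r\|\ge o(X)$, and they bound the designer's payoff by $2X$. The bound is attained with $\xi=2X+o(X)$ and $r=(0,o(X),0)$.

Thus $\mathrm{Weak}_1$ is twice the largest good number, and $\mathrm{Weak}_0$ is twice the largest even good number. Their difference is at least 2 if the largest good number is odd, and is 0 otherwise. ∎

**Theorem 9.** *Weak improvement is $\Delta_2^P$-complete on identifiable games. It is hard already on turn-based games, for any budget $\beta\ge1$.*

*Proof.* Membership is Theorem 7. Deciding whether a CNF formula $\varphi(X)$ is satisfiable with an odd largest satisfying assignment is $\Delta_2^P$-complete [12].

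The players are a scheduler, a player $b$, and one player per literal. At the initial state, $b$ either quits to a sink or continues. For each clause in turn, the scheduler then picks one of its literals, whose player either quits to the sink or continues. Finally, the play enters a cycle of $m$ layers, in which the scheduler repeatedly chooses between the states $x_j$ and $\neg x_j$ of layer $j$.

All weights are zero except for the following ones in the cycle, each multiplied by $m$:

- at the state of a literal, the player of the opposite literal gets $-2^{m+1}$;
- at $x_j$, the designer gets $2^{m-j+1}$;
- at $x_m$, player $b$ gets $-1$.

No player has a positive weight. So quitting at once is an NE outcome, and it gives the designer $0$.

Consider a lasso that enters the cycle after the literals in a set $S$ have been picked. Let $q_j$ be the share of its visits to layer $j$ spent at $x_j$. By Lemmas 2 and 3, it can be sustained exactly when the payments cover the losses of $b$ and of the players in $S$. With the least such payments, the designer gets
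$$\sum_j2^{m-j+1}q_j-q_m-2^{m+1}\Big(\sum_{x_j\in S}(1-q_j)+\sum_{\neg x_j\in S}q_j\Big).$$

This is negative if $S$ contains two opposite literals. Otherwise it is maximised by a 0/1 vector $X$ that makes $S$ true, and hence satisfies $\varphi$. Its value there is $2X-o(X)$. Conversely, each satisfying $X$ achieves this value with a payment of $o(X)$. Without payments, $q_m$ and all the losses in $S$ must be zero. So, for $\beta\ge1$,
$$\mathrm{Weak}_\beta=\max\big(\{0\}\cup\{2X-o(X):X\models\varphi\}\big),$$
$$\mathrm{Weak}_0=\max\big(\{0\}\cup\{2X:X\models\varphi,\ X\text{ even}\}\big).$$
The difference is at least 1 on positive instances and 0 on the others. ∎

### Strong improvement

**Theorem 10.** *On turn-based games with an ample budget, strong improvement is NP-complete.*

*Proof.* By Lemma 4, the question is whether $\mathrm{Weak}_\beta-\mathrm{worstNE}(\mathcal G)>\Delta$. Equilibria exist. So this holds exactly when the value of some certificate for budget $\beta$ exceeds that of some certificate for budget $0$ by more than $\Delta$. Such pairs form a simple set. One of polynomial size can therefore be guessed and checked, as in Theorem 7(2).

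For hardness, give the game of Theorem 9 an ample budget. There $\mathrm{worstNE}(\mathcal G)=0$. The value $\mathrm{Strong}_\beta=\mathrm{Weak}_\beta$ is at least 1 if $\varphi$ has a non-zero satisfying assignment, and is 0 otherwise. ∎

**Theorem 11.** *On turn-based games, relaxed strong improvement is in EXPTIME. It is in PSPACE if the weights, $\beta$ and $\lceil1/\varepsilon\rceil$ are given in unary. Both it and the exact strong problem are PSPACE-hard on turn-based games, already with weights in $\{0,3,6\}$ and $\beta=\varepsilon=1$.*

*Proof.* Compute $\theta=\mathrm{worstNE}(\mathcal G)+\Delta$ by Theorem 7, and answer "yes" exactly when $(s_{\rm in},z^0,\emptyset)\in\mathrm{Win}$. This is correct by Lemmas 5 and 6.

There are exponentially many modes and vectors $\lambda$, each of polynomial bit size. Each game $\Gamma$ has polynomial size, so Fact A solves it in polynomial space. Iterating the two rules therefore takes exponential time.

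The winning states of a mode depend only on those of modes with a raised promise, or with the same promises and one player fewer in $A$. Given these sets, they are found by a fixed-point loop of at most $|\mathrm{St}|+1$ iterations, each enumerating $\Lambda$. With unary input, each promise has polynomially many levels, and at most $n$ removals occur between two raises. The recursion thus has polynomial depth and runs in polynomial space.

For hardness, take a quantified Boolean formula $\Phi$ whose matrix is in CNF and has a clause that is not a tautology. The players are $\exists$, $\forall$, a judge, and one player per literal.

For each variable in order, the player of its quantifier picks a literal to be true. The player of that literal either moves to a sink $\mathit{quit}$ or continues. At the end, $\forall$ picks a clause $C$, and the judge moves to a sink $\mathit{zero}$ or a sink $\mathit{bad}_C$. Player $\exists$ owns the sinks. The non-zero weights are:

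- at $\mathit{quit}$, 3 for the designer and for all literal players;
- at $\mathit{zero}$, 3 for the designer;
- at $\mathit{bad}_C$, 6 for $\forall$, for the judge, and for the players of literals outside $C$.

Fix any 2-RM, and a play that ends in $\mathit{bad}_C$ where $C$ is false under the chosen assignment. We check condition (3) of Lemma 1 in the product for everyone except $\exists$.

Player $\forall$ and the literal players who moved each get at least 6. Their punishment values at their own states are at most $3+2$, since the others can continue and then choose $\mathit{zero}$. The judge takes the better of her two options. So the play is an NE outcome whenever $\exists$ plays optimally in the product.

Without rewards, every strategy of $\exists$ is optimal, so $\mathrm{Strong}_0=0$. If $\Phi$ is false, then for any 2-RM, $\forall$ can falsify a clause against an optimal positional strategy of $\exists$. Hence $\mathrm{Strong}_1=\mathrm{Strong}_2=0$.

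If $\Phi$ is true, pay $\exists$ one unit per step for as long as she follows a fixed winning strategy for $\Phi$. She then follows it on every NE outcome. Such an outcome cannot end in $\mathit{bad}_C$, because the player of a true literal of $C$ would rather quit. So the designer gets 2 in every NE, and $\mathrm{Strong}_1\ge2$. Taking $\Delta=0$ completes the reduction. ∎

**Approximate improvement problems.** In each of our four reductions, the optimal improvement is either 0 or at least 1. With $\Delta=1/2$, values accurate to within $\varepsilon=1/8$ distinguish the two cases. All four lower bounds therefore also apply to the $\varepsilon$-improvement problems of [15], in which each value is replaced by one within $\varepsilon$ of it. A general $\Delta_2^P$ bound would give $\Delta_2^P=\Delta_3^P$ in the weak case, and $\Delta_2^P=\mathrm{PSPACE}$ in the strong case.

**Synthesis of reward machines.** If $\Delta<0$, the machine that pays nothing suffices. Otherwise, on a positive instance of Theorem 7 or 10, we find a certificate of polynomial size with a sufficiently large value. It describes a lasso of at most exponential length and a payment rate. Lemma 2, or Lemma 4 with a small enough $\eta$, turns these into the required machine.

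When the algorithm of Theorem 11 answers "yes", Lemma 5 assembles a machine from winning strategies in the games $\Gamma$. It improves the worst equilibrium by more than $\Delta$. It spends at most $\beta+1$ in any step, and at most $\beta+\varepsilon$ on average.

## 6 Conclusion

We have shown that weak improvement can be decided exactly, even though optimal reward machines need not exist. With explicit transition tables, it is $\Delta_3^P$-complete in general and $\Delta_2^P$-complete when deviators can be identified. In turn-based games, an ample budget makes the strong and weak values coincide, and strong improvement is then NP-complete. For arbitrary budgets, its relaxed version on these games is PSPACE-complete with numbers in unary.

Polynomial-time algorithms for zero-sum mean-payoff games have recently been announced (see [5] and the work cited there). They would remove the oracle from Theorem 7(3). None of our proofs depends on them.

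**Future work.** Our algorithms for the strong problem do not cover concurrent games. For turn-based games, we have not determined whether the extra unit of budget can be dropped. We also leave a gap between PSPACE and EXPTIME for the relaxed problem with binary numbers. Succinctly represented transition functions need separate treatment, since Lemma 3 uses the size of the table.
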